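\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{An indicator polynomial approach to quaternary code designs,
with a short proof for $(1/64)$th-fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-level designs built from quaternary codes (QC) can have higher
resolution than regular designs of equal size, but their words have so
far been found by induction or by case analysis. Phoa (2012) listed the
words of $(1/64)$th-fraction QC designs under a parity condition on the
generator matrix. This paper proves that theorem, with one constant
corrected, by expanding a single polynomial. The proof is short and
self-contained, and it applies to every $(1/4)^p$th-fraction that
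satisfies the analogous condition. A separate argument gives the formula
that holds when the condition is dropped. Phoa's periodicity theorem for
the resolution, which assumes the parity condition, is also recovered.
\end{abstract}

\section{Introduction}\label{sec1}

A fractional factorial design saves runs at the price of aliasing among
effects. In a regular design the aliasing can be read from the defining
relation. In a nonregular design effects may be partially aliased, and
criteria such as generalized resolution [\citet{DenTan99}] require both
the lengths of the words and their aliasing indexes.

\citet{XuWon07} constructed nonregular designs from quaternary codes. The
words of these QC designs were then studied one fraction at a time.
\citet{PhoXu09} settled quarter-fractions by induction. \citet{Zhaetal11}
settled $(1/8)$th- and $(1/16)$th-fractions by sorting the column sets into
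sixteen types and evaluating a trigonometric sum for each type.
\citet{Pho12} introduced recursive rules for the wordlengths and used
them to state his main result, Theorem~3 of that paper, on
$(1/64)$th-fractions satisfying a parity condition. For its proof he refers
to the two earlier methods without giving details; the trigonometric
method would here involve 64 types. \citet{MukTan13} remarked that all
three approaches become unmanageable as the fraction gets smaller.

The present paper gives a proof in three short steps that do not depend
on the size of the fraction. The indicator polynomial of the design is a
sum of products, one for each dual codeword. Under the parity condition,
two products share a monomial only if they are equal or complex
conjugate. Adding a product to its conjugate then displays its words and
their aliasing indexes. No induction, coefficient table or separate
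treatment of types is needed, and no earlier result on QC designs is used.

The ingredients are known. Indicator polynomials are due to
\citet{FonPisRog00} and \citet{Ye03}, and their complex-coded version to
\citet{PisRog08}. The complex form of the Gray map is standard in sequence
design [\citet{KroSar84}]. It is equivalent to the trigonometric form of
\citet{Zhaetal11}, and \citet{MukTan13} applied it to the moments of QC
designs. Summation over the dual code underlies the MacWilliams identity
for Lee weights; see \citet{Hametal94}. That identity yields the
wordlength pattern and the strength of a QC design [for the latter, see
\citet{CamKusSol15}], but it determines only sums of squared aliasing
indexes. What is added here is the use of these tools to obtain the
individual words.

Section~\ref{sec2} fixes the notation. Section~\ref{sec3} describes the
words of a $(1/4)^p$th-fraction, first under the parity condition and then
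without it. Section~\ref{sec4} specializes to Phoa's theorems on
$(1/64)$th-fractions and explains the one constant that has to be changed.
Section~\ref{sec5} is a summary, and Section~\ref{sec6} contains the proofs.
The whole proof of Phoa's main theorem is in Section~\ref{sec61}.

\section{Definitions and notation}\label{sec2}

Let $V$ be an $n\times p$ matrix over $Z_4=\{0,1,2,3\}$. Vectors are
rows, and inner products of quaternary vectors are taken modulo 4. The
matrix $(V,I_n)$ generates the code $C=\{(uV,u):u\in Z_4^n\}$. Applying the
Gray map
\[
\phi:\quad 0\to(1,1),\quad 1\to(1,-1),\quad 2\to(-1,-1),\quad 3\to(-1,1)
\]
to each coordinate turns $C$ into the \emph{QC design} $D$. It has $4^n$
runs and $n+p$ pairs of columns, and is a $(1/4)^p$th-fraction.

For a set $s$ of columns, let $J(s)$ be the sum, over the runs, of the
product of the entries in these columns. Its \emph{aliasing index} is
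$|J(s)|/4^n$. A nonempty set with nonzero index is a \emph{word} of length
$|s|$, and the word is \emph{complete} if its index is 1. The
\emph{generalized resolution} is $r+1-\rho$, where $r$ is the least
wordlength and $\rho$ is the largest index of a word of length $r$.

The Lee weights $L(0),L(1),L(2),L(3)$ are $0,1,2,1$, and the Lee weight
of a vector is the sum of those of its entries. Let $f_v$ be the number
of rows of $V$ equal to $v$. For $w\in Z_4^p$, let $q_w$ be the number of
odd entries of $w$, and put
\begin{equation}\label{eq:ka}
k_w=\sum_{v\in Z_4^p}L(v\cdot w)f_v,\qquad
a_w=\sum_{v:\ v\cdot w\ \mathrm{odd}}f_v,\qquad m_w=a_w+q_w .
\end{equation}
These numbers describe the dual codeword
\[
c(w)=(w,-wV^T)\in Z_4^{n+p},
\]
which has Lee weight $k_w+L(w)$ and has $m_w$ odd entries. Note that
$a_w$, $q_w$ and $m_w$ depend only on $w$ modulo 2.

The forms $k_w$ and $a_w$ are the $k$-equations and a-equations of
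\citet{Pho12}: his two coefficient matrices have the entries $L(v\cdot w)$
and $v\cdot w \bmod 2$ in row $w$ and column $v$. This can also be seen from
the rules that generate them. Rule~1 says that a zero entry of $w$ does
not affect $v\cdot w$. Rules~2 and~3 express the identities
\[
L\bigl(t+3(v_1+\cdots+v_p+t)\bigr)=L(v_1+\cdots+v_p),\qquad
L\bigl(L(t)+L(2t')\bigr)=L(t+2t'),
\]
and Rule~4 says that $a_w$ collects the terms of $k_w$ with coefficient 1.
Only definition (\ref{eq:ka}) is used below.

\begin{example}\label{ex1}
Let $V$ have the rows $(1,1,2)$, $(1,2,1)$, $(1,3,3)$ and $(2,1,3)$, as in
Example~4 of \citet{Pho12}. For $w=(1,1,1)$ we get
$c(w)=(1,1,1,0,0,1,2)$. Hence $k_{111}=3$, $a_{111}=1$ and $m_{111}=4$.
\end{example}

\section{Two theorems on the words of quaternary code designs}\label{sec3}

The \emph{parity condition} on $V$ is the following.
\begin{itemize}
\item[(P)] For any two distinct positions $j,l\in\{1,\ldots,p\}$, some row
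of $V$ is odd in positions $j$ and $l$ and even in all other positions.
\end{itemize}
For $p=1$ it imposes no restriction.

\begin{theorem}\label{th1}
Suppose that $V$ satisfies {\rm(P)}. The words of $D$ are partitioned into
groups, one for each set $\{w,-w\}$ with $0\ne w\in Z_4^p$. All words in
the group of $w$ have length $k_w+L(w)$, and the following hold.
\begin{itemize}
\item[{\rm(1)}] If all entries of $w$ are even, the group is a single
complete word.
\item[{\rm(2)}] Otherwise the group consists of $2/\rho_w^2$ words, each with
aliasing index $\rho_w=2^{-\lfloor (m_w-1)/2\rfloor}$.
\end{itemize}
\end{theorem}

There are $2^p-1$ groups of the first kind and $2^{2p-1}-2^{p-1}$ of the
second. They correspond to the $k$-equations listed in Theorem~2 of
\citet{Pho12}, while Theorem~1 of that paper is the expression
(\ref{eq:ka}) for $k_w$ at $w=(1,\ldots,1)$.

When (P) fails, some groups may merge. The next theorem, which is not
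needed for Section~\ref{sec4}, describes the outcome. Write $w\sim w'$ if
$c(w)$ and $c(w')$ agree up to sign in each coordinate. Let $B_w$ be the
binary linear code consisting of those vectors $c(u)\bmod 2$, $u\in Z_4^p$,
that vanish wherever $c(w)$ is even. Let $H_w=B_w\cap B_w^\perp$, with
orthogonality taken modulo 2.

\begin{theorem}\label{th2}
For arbitrary $V$, the words of $D$ are partitioned into groups, one for
each equivalence class of nonzero vectors $w$ under $\sim$. The group of $w$
consists of $|B_w|/\sigma_w^2$ words, each with length $k_w+L(w)$ and
aliasing index
\[
\sigma_w=\bigl(2^{-m_w}|B_w|\,|H_w|\bigr)^{1/2}.
\]
\end{theorem}

\begin{example}\label{ex2}
Let $p=2$, and suppose that no row of $V$ has two odd entries, so that (P)
fails. Then $B_{11}$ is spanned by two vectors with disjoint supports and
weights $a_{10}+1$ and $a_{01}+1$, and $H_{11}$ is spanned by those of the two
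that have even weight. The group of $(1,1)$ therefore has $4/\sigma_{11}^2$
words with index
$\sigma_{11}=2^{-\lfloor a_{10}/2\rfloor-\lfloor a_{01}/2\rfloor}$. This is the
exceptional case (d1) in Theorem~2 of \citet{Zhaetal11}.
\end{example}

\section{Application to $(1/64)$th-fraction QC designs}\label{sec4}

For $p=3$, condition (P) says that the three sums
\[
\sum_{i,j\ \mathrm{odd};\ k\ \mathrm{even}}f_{ijk},\qquad
\sum_{i,k\ \mathrm{odd};\ j\ \mathrm{even}}f_{ijk},\qquad
\sum_{j,k\ \mathrm{odd};\ i\ \mathrm{even}}f_{ijk}
\]
are positive. This is exactly the hypothesis of Phoa's main theorem.

\begin{theorem}[Phoa's Theorem 3, with $\rho_{111}$ corrected]\label{th3}
Let $D$ be a $2^{(2n+6)-6}$ QC design satisfying {\rm(P)}. For each line of
the table below, $D$ has $8/\rho_u^2$ words with aliasing index
$\rho_u=2^{-\lfloor(a_u+\delta)/2\rfloor}$, and each of the four listed
lengths accounts for a quarter of them.
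\[
\begin{array}{ccc|llll}
 & u & \delta & \multicolumn{4}{c}{\text{\rm Lengths}}\\ \hline
\mathrm{(a)} & 100 & 0 & k_{100}+1 & k_{120}+3 & k_{102}+3 & k_{122}+5\\
\mathrm{(b)} & 010 & 0 & k_{010}+1 & k_{210}+3 & k_{012}+3 & k_{212}+5\\
\mathrm{(c)} & 001 & 0 & k_{001}+1 & k_{201}+3 & k_{021}+3 & k_{221}+5\\
\mathrm{(d)} & 110 & 1 & k_{110}+2 & k_{130}+2 & k_{112}+4 & k_{132}+4\\
\mathrm{(e)} & 101 & 1 & k_{101}+2 & k_{103}+2 & k_{121}+4 & k_{123}+4\\
\mathrm{(f)} & 011 & 1 & k_{011}+2 & k_{013}+2 & k_{211}+4 & k_{213}+4\\
\mathrm{(g)} & 111 & 2 & k_{111}+3 & k_{113}+3 & k_{131}+3 & k_{133}+3
\end{array}
\]
{\rm(h)} The only other words are seven complete words, of lengths
$k_{200}+2$, $k_{020}+2$, $k_{002}+2$, $k_{220}+4$, $k_{202}+4$, $k_{022}+4$
and $k_{222}+6$.
\end{theorem}

The statement printed in \citet{Pho12} has $\delta=0$ in case (g). That
value doubles $\rho_{111}$ and is incorrect. It also conflicts with the
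worked example of that paper, as we now show.

\begin{example}\label{ex3}
In Example~\ref{ex1}, the values of $a_u$ in cases (a)--(g) are
$3,3,3,2,2,2,1$, so all seven indexes equal $1/2$. Theorem~\ref{th3} gives
224 words with index $1/2$, of which 168 have length 6 and 56 have length 10,
and seven complete words of length 8. The resolution is $6.5$. These are
the values reported by Phoa. Taking $\delta=0$ in (g) would instead give
$\rho_{111}=1$, complete words of length $k_{111}+3=6$, and resolution 6.
\end{example}

The periodicity of the resolution is not affected by the correction.

\begin{theorem}[Phoa's Theorem 4]\label{th4}
Let $D_0$ be a $2^{(2n+6)-6}$ QC design satisfying {\rm(P)}. For an integer
$t\ge0$, form $D_t$ by appending to $V$ exactly $t$ copies of each of the 63
nonzero vectors of $Z_4^3$. Write the generalized resolution of $D_t$ as
$r^{(t)}+1-\rho^{(t)}$. Then $r^{(t)}=r^{(0)}+64t$. Moreover,
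$\rho^{(t)}=2^{-16t}\rho^{(0)}$ if $\rho^{(0)}<1$, and $\rho^{(t)}=1$ if
$\rho^{(0)}=1$.
\end{theorem}

\section{Summary}\label{sec5}

The dual code serves a QC design much as the defining relation serves a
regular design. Under the parity condition, each set $\{c,-c\}$ of nonzero
dual codewords produces its own group of words. The Lee weight of $c$ is
their length, and the number of odd entries of $c$ fixes their number and
their aliasing index. The case $p=3$ is Phoa's theorem, with $\delta=2$ in
part (g). Without the condition, codewords that agree up to coordinatewise
signs act together, and the index also involves the sizes of two binary
codes.

\section{Proofs}\label{sec6}

\subsection{Proof of Theorems \ref{th1} and \ref{th3}}\label{sec61}

\emph{Step 1: the words are the monomials of one polynomial.}
Let $i=\sqrt{-1}$. For $z\in Z_4^{n+p}$, put
\[
T_w(z)=i^{\,c(w)\cdot z},\qquad P=\sum_{w\in Z_4^p}T_w .
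\]
If $z=(z',z'')$ with $z'\in Z_4^p$, then $c(w)\cdot z=w\cdot(z'-z''V)$.
Hence $P$ equals $4^p$ on $C$ and 0 elsewhere. Write $\phi(z_j)=(x_j,y_j)$ and
regard $P$ as a multilinear polynomial in these $\pm1$ variables. The
monomials are orthonormal under averaging over all $4^{n+p}$ points, so the
monomial belonging to a column set $s$ has coefficient
$4^pJ(s)/4^{n+p}=J(s)/4^n$. Thus the words are the nonconstant monomials
that occur in $P$, and their indexes are the moduli of the coefficients.

Let $\theta=(1+i)/2$. Checking the four values of $z_j$ gives
\begin{equation}\label{eq:gray}
i^{z_j}=\theta x_j+\bar\theta y_j,\qquad i^{2z_j}=x_jy_j,\qquad
i^{3z_j}=\bar\theta x_j+\theta y_j .
\end{equation}
Put $c=c(w)$ and $m=m_w$, and multiply out $T_w=\prod_j i^{c_jz_j}$. We obtain
the $2^m$ monomials that contain exactly $L(c_j)$ of the variables $x_j,y_j$
for every $j$. Each has degree $L(c)=k_w+L(w)$ and coefficient
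\begin{equation}\label{eq:coef}
\theta^h\bar\theta^{\,m-h}=2^{-m/2}e^{i\pi(2h-m)/4},
\end{equation}
where $h$ counts the odd coordinates at which the summand containing
$\theta$ was chosen.

\medskip\noindent
\emph{Step 2: only $T_{-w}$ can share a monomial with $T_w$.}
If $T_w$ and $T_{w'}$ share a monomial, then $c(w)$ and $c(w')$ agree up to
sign in each coordinate. In particular, $d=w'-w$ has entries 0 or 2 and
vanishes wherever $w$ is even. Suppose that $w_j$ and $w_l$ are odd, $j\ne l$,
and let $v$ be the row given by (P). Then $v\cdot w$ is even, so
$v\cdot w'=\pm v\cdot w=v\cdot w$. Therefore $0=v\cdot d=d_j+d_l$, that is,
$d_j=d_l$. So $d$ is constant on the odd positions of $w$, and $w'=\pm w$.

\medskip\noindent
\emph{Step 3: adding the conjugate terms.}
We have $T_0=1$. If $w\ne0$ has only even entries, then $w=-w$ and $m=0$, so
$T_w$ is one monomial with coefficient 1. This gives (1). Otherwise $w\ne-w$
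and $m\ge1$. By (\ref{eq:coef}), the $2^m$ coefficients of
$T_w+T_{-w}=T_w+\overline{T_w}$ are
\[
2^{1-m/2}\cos\frac{(2h-m)\pi}{4}.
\]
For odd $m$, all of them have modulus $2^{(1-m)/2}$. For even $m$, the
$2^{m-1}$ choices with $h\equiv m/2 \pmod 2$ give modulus $2^{1-m/2}$, and the
others give 0. In both cases there are $2/\rho_w^2$ nonzero coefficients, each
of modulus $\rho_w$. This proves Theorem~\ref{th1}.

\medskip
Now let $p=3$. For each nonzero $u\in\{0,1\}^3$, the eight vectors
$w\equiv u\pmod 2$ form four pairs $\{w,-w\}$, represented by the four
subscripts in line $u$ of the table. They all have $m_w-1=a_u+\delta$ with
$\delta=q_u-1$, so each pair contributes $2/\rho_u^2$ words with index $\rho_u$.
The seven nonzero even vectors give (h). This proves Theorem~\ref{th3}.\qed

\subsection{Proof of Theorem \ref{th2}}

Step 1 did not use (P). It shows that $T_w$ and $T_{w'}$ have the same
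monomials if $w\sim w'$, and none in common otherwise. It therefore suffices
to examine the coefficients of $Q=\sum_{w'\sim w}T_{w'}$. We drop the
subscript $w$ from $B$, $H$, $m$ and $\sigma$.

Any $w'\sim w$ has the form $w+2u$, and then $c(w')=c(w)+2c(u)$. Adding 2
preserves an element of $Z_4$ up to sign exactly when that element is odd.
So the vectors $c(w')$ with $w'\sim w$ are precisely the $|B|$ vectors
$c(w)+2b$, $b\in B$.

Fix a monomial of $T_w$, with coefficient $\gamma$, so that
$|\gamma|^2=2^{-m}$. By (\ref{eq:gray}), adding 2 to an odd coordinate $c_j$
interchanges $\theta$ and $\bar\theta$ in the $j$th factor. This multiplies the
coefficient by a number $\varepsilon_j\in\{i,-i\}$. The coefficient of the
monomial in $Q$ is thus $\gamma\sum_{b\in B}g(b)$, where
$g(b)=\prod_{j:\,b_j=1}\varepsilon_j$. Since $\varepsilon_j^2=-1$, we have
$g(b+d)=g(b)g(d)(-1)^{b\cdot d}$ for $b,d\in B$. Hence
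\[
\Bigl|\sum_{b\in B}g(b)\Bigr|^2
=\sum_{b,d\in B}g(b+d)\overline{g(b)}
=\sum_{d\in B}g(d)\sum_{b\in B}(-1)^{b\cdot d}
=|B|\sum_{d\in H}g(d).
\]
[This is the usual squaring argument for the Gauss sum of a $Z_4$-valued
quadratic form; compare \citet{Sch09}.] On $H$ the function $g$ is a
character, so the last sum is 0 or $|H|$. Every nonzero coefficient of $Q$
therefore has squared modulus $2^{-m}|B||H|=\sigma^2$.

Finally, $Q$ is a sum of $|B|$ distinct characters of $Z_4^{n+p}$, so the
average of $|Q|^2$ is $|B|$. This average is also the sum of the squared
moduli of the coefficients. Exactly $|B|/\sigma^2$ of them are therefore
nonzero.\qed

\subsection{Proof of Theorem \ref{th4}}

For $w\ne0$, the homomorphism $v\mapsto v\cdot w$ maps $Z_4^3$ onto $Z_4$ if $w$
has an odd entry, and onto $\{0,2\}$ otherwise. The Lee weight has mean 1 on
either image, and half the elements of $Z_4$ are odd. The vector $v=0$
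contributes nothing to (\ref{eq:ka}). Passing from $D_0$ to $D_t$ thus adds
$64t$ to $k_w$ and, if $w$ has an odd entry, adds $32t$ to $a_w$.

Since $D_t$ still satisfies (P), Theorem~\ref{th1} shows that the length of
every group grows by $64t$, so the same groups remain shortest. Groups of
the first kind keep index 1, and the indexes of the other groups are
multiplied by $2^{-16t}$.

It remains to see that a group of the second kind has index below 1 in
$D_0$, that is, $m_w\ge3$. This is clear if $q_w=3$. If $q_w$ is 1 or 2, two of
the three rows given by (P) have odd inner product with $w$, so $a_w\ge2$.
Hence $\rho^{(0)}=1$ exactly when some shortest group is of the first kind,
and the formulas for $\rho^{(t)}$ follow.\qed

\end{document}
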